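# Limits of Improved Densification: How Rarely Can K Minwise Hashes All Collide?

Claude

*Autonomous unpublished manuscript*

## Abstract

Densified one permutation hashing produces dependent hashes, each colliding with probability equal to the resemblance $R$. Shrivastava and Li improved it by changing only the dependence between hashes, and their hash tables then returned fewer candidates. We ask how far any change of this kind can reduce the probability that $K$ hashes all collide.

Consider pairs of sets with $a$ shared and $b$ unshared elements, in a universe whose size tends to infinity. We prove that, as $r=a-\lceil\log_2K\rceil\to\infty$, every unbiased scheme has worst-case collision probability at least $4^{-b}\exp(-(\pi^2/6+o(1))Kb/r)$. For $a\ll K\le 2^{o(a)}$, this exponent is optimal within a factor $\pi^2/6+o(1)$ for every $R$, and it is sharp as $R\to1$. In that limit the best probability is $R^{(\pi^2/6+o(1))K}$, against $R^K$ for independent permutations. An exponential limit on $K$ is necessary: for $K\ge a^22^a$, a construction of Hajnal and Spencer gives doubly exponential decay.

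## 1 Introduction

Sparse binary vectors are usually treated as subsets of a universe $\Omega=\{1,\dots,D\}$. For two such sets, write
$$a=|S_1\cap S_2|,\qquad b=|S_1\triangle S_2|,\qquad R=\frac a{a+b}.$$
Minwise hashing [1] maps a set to its first element under a random permutation, so two sets collide with probability $R$. The $(K,L)$-parameterized Locality Sensitive Hashing (LSH) algorithm [7] concatenates $K$ hashes to form the key of each of $L$ tables. A table returns a point when all $K$ hashes collide.

Independent hashes all collide with probability $R^K$, but fast schemes produce dependent hashes. Shrivastava and Li [16] added one random direction bit per bin to their densification scheme [15]. They observed fewer retrieved points at equal recall, and explained this through the joint collisions of *two* hashes [16, Sec. 7.3]. Later schemes reduced the variance further [6, 9, 14]. Variance also involves only two hashes at a time, so it does not determine how often a whole key collides.

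Call a random tuple $(h_1,\dots,h_K)$ of functions on nonempty sets an *unbiased scheme* if $\Pr(h_j(S_1)=h_j(S_2))=R$ for all $j,S_1,S_2$. Its joint distribution, running time and memory are unrestricted. For $a,b\ge1$, define
$$P^*(K,a,b)=\sup_{D\ge a+b}\ \inf_{\text{schemes}}\ \max_{S_1,S_2}\ \Pr\big(h_j(S_1)=h_j(S_2)\text{ for all }j\big),$$
where the maximum is over pairs with parameters $a,b$.

**Our Contributions:** We study the sparse regime, in which hashes outnumber shared elements.

- Our main result is a lower bound on $P^*$ with constant $\pi^2/6$, valid whenever $a-\log_2K$ is large (Theorem 2). It thus allows exponentially many hashes. The main tool is a coupling inequality for arbitrarily dependent sparse random sets (Lemma 3).
- For large $a$ and $2a\le K\le2^{(1-c)a}$, with $c>0$ fixed, we obtain $\ln(1/P^*)=\Theta(K(1-R)/R)$. When $a\ll K\le2^{o(a)}$ and $R\to1$, the constant is exactly $\pi^2/6$ (Corollary 1).
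- We show that no bound of the form $e^{-O(Kb)}$ holds for $K\ge a^22^a$. The example uses direction bits at every scale (Theorem 3).

## 2 Background

### 2.1 One Permutation Hashing and Densification

One permutation hashing [10] cuts the permuted universe into $k$ bins and keeps the first element of the set in each. As $D\to\infty$, each element receives an independent uniform bin and position. *Densification* fills the empty bins from the others. The scheme of [15] borrows from the right, and that of [16] lets a random bit choose the side.

Fast similarity sketching [4] instead repeats the experiment. We use the version with $K$ bins and unlimited independent rounds, in which each bin keeps its value from the first round where it is nonempty. We call this the *repeated scheme*. It is unbiased by symmetry.

### 2.2 Unbiased Schemes Are Random Orders

Broder and Mitzenmacher [2] showed that an unbiased hash is always equivalent to taking a minimum in a random order. This gives a convenient model.

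Let $\mu$ be a distribution on $[0,1]^K$ with uniform marginals. Draw $a$ *rivals* and $b$ *targets* independently from $\mu$. They represent the shared and the unshared elements. The *win set* of a target $x$ is
$$J=\{j: x_j<y_j\text{ for every rival }y\}.$$
Let $P_\mu(a,b)$ be the probability that all $b$ win sets are empty.

**Lemma 1.** *We have $P^*(K,a,b)=\inf_\mu P_\mu(a,b)$ and $P_\mu(a,b)\ge P_\mu(a,1)^b$. In a universe of size $D$, every unbiased scheme has a pair with parameters $a,b$ whose keys collide with probability at least $P^*-(a+b)^2/D$.*

Exchanging $a$ and $b$ gives the event that *no* hash collides. Our bounds therefore also apply to missed neighbors.

### 2.3 Suitable Families of Orders

A family of orders on $D$ points is *suitable* if every point precedes any $a$ others in some order. Spencer [17], crediting Hajnal, constructed suitable families of size $O(a2^a\log\log D)$; see also [13, Lemma 5].

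The closest earlier lower bounds we know are those of Kierstead [8], of order $a^2\log D/\log a$ in a wide range of parameters. Averaging turns them into bounds on $P^*$, but with a loss of order $\log a$ in the exponent. We remove that loss and identify the constant.

## 3 Collision Analysis of Existing Schemes

With $k\ge a$ bins and $D\to\infty$, a target is preceded in its own bin by a rival with probability
$$\int_0^1\big(1-(1-t/k)^a\big)\,dt\ \ge\ \frac a{2k}-\frac{a^2}{6k^2}\ \ge\ \frac a{3k}.$$
By Jensen's inequality, this happens to all targets with probability at least $(a/3k)^b$. The two sketches are then equal before densification starts. No densification can go below this polynomial floor.

The repeated scheme does much better. Define
$$\xi(R)=\sum_{n\ge0}\Big(\frac1{n+R}-\frac1{n+1}\Big)=\frac{1-R}R\sum_{n\ge0}\frac R{(n+R)(n+1)}.\tag{1}$$
The last sum increases from $1$ to $\pi^2/6$ as $R$ goes from $0$ to $1$.

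**Theorem 1.** *Let $\kappa=K/a\ge1$. The probability $P$ that all hashes of the repeated scheme collide satisfies*
$$\ln(1/P)\ \ge\ \max\Big\{\,b(\kappa-1-\ln\kappa),\ \ K\xi(R)-b\big(2+3\ln(1+\kappa)\big)\Big\}.$$

Theorem 1 and all lemmas are proved in the Appendix.

## 4 Intuition for the Lower Bound

Suppose that the number of rivals were Poisson with mean $a$. Harris's correlation inequality would show that a target $x$ loses everywhere with probability at least $\prod_j(1-e^{-ax_j})$. Jensen's inequality would then give the constant
$$\int_0^\infty-\ln(1-e^{-t})\,dt=\frac{\pi^2}6.\tag{2}$$
However, a Poisson variable exceeds twice its mean with probability $e^{-\Theta(a)}$. Once $K\gg a^2$, this is far larger than the probability we want to bound, and the argument fails.

With a fixed number of rivals, negative dependence really occurs. In an affine plane, let $X$ be a random line from one half of the directions and $Y$ a random line from the other half. Then $|X\cap Y|=1$ always. If $X$ is where the target wins and $Y$ is where a rival is small, no lucky rival covers more of $X$ than an ordinary one.

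This example has a weakness: two points determine $X$. A rival that *resembles the target* is therefore not very unlikely, and it beats the target in many coordinates at once. We show that this alternative is general. Either rivals resembling the target are very effective, or ordinary rivals can be made as effective as in the Poisson calculation.

## 5 The Lower Bound

Fix $\mu$ and one target $x\sim\mu$. We add rivals in batches. Each batch on its own consists of independent samples from $\mu$, but it may depend on earlier points. Its *cost* is its mutual information with them, in nats.

By the chain rule, the total cost is the relative entropy of the resulting law $Q$ from the product law. If at most $a$ rivals are used, data processing gives
$$Q(J=\emptyset)\,\ln\frac1{P_\mu(a,1)}\le\text{total cost}+\ln2.\tag{3}$$

A *self-coupling* of a random set $X$ is an exchangeable pair $(X,X')$. Call $X$ *$(M,m)$-tame* if every self-coupling satisfies
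$$\mathbb E|X\cap X'|\le M\big(I(X;X')+m\big).$$
The next two lemmas are the two sides of the alternative.

**Lemma 2.** *For any self-coupling $(J,J')$ of the current win set, one rival of cost at most $I(J;J')$ reduces $\mathbb E|J|$ by at least $\frac12\mathbb E|J\cap J'|$.*

**Lemma 3.** *For all $M,\Theta\ge1$ and $\delta>0$ there is $p_0>0$ with the following property. Let $0<p\le p_0$, let $N\ge1$, and put $m=Np^2$. Let $X,Y$ be $(M,m)$-tame random subsets of $\{1,\dots,N\}$, each containing any given index with probability at most $p$. For any $\theta_1,\dots,\theta_N\in[0,\Theta]$, some coupling of $X$ and $Y$ satisfies*
$$\mathbb E\sum_{i\in X\cap Y}\ln(1+\theta_i)-I(X;Y)\ \ge\ \sum_i\theta_i\Pr(i\in X)\Pr(i\in Y)-\delta m.$$

It is essential that $p_0$ does not depend on $N$. One more lemma removes the last few wins.

**Lemma 4.** *Let $p_j=\Pr(j\in J)$, $n\ge1$ and $0<w\le1$. There is a batch of $n$ rivals, of cost at most $\mathbb E|J|\ln(1/w)+Kw/n$, after which*
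$$\Pr(j\in J)\le\frac{p_j}2\Big(1+\frac{(n-1)p_j}2\Big)\quad\text{for all }j.$$

Together, the lemmas give our main result.

**Theorem 2.** *For every $\varepsilon_0>0$ there is $r_0$ such that, whenever $r=a-\lceil\log_2K\rceil\ge r_0$ and $b\ge1$,*
$$P^*(K,a,b)\ \ge\ 4^{-b}\exp\Big(-\Big(\frac{\pi^2}6+\varepsilon_0\Big)\frac{Kb}r\Big).$$

*Proof.* By Lemma 1 it suffices to bound $P_\mu(a,1)$. Fix $0<\varepsilon\le1/10$, and let $r$ be large in terms of $\varepsilon$. Put
$$\nu=\lceil\varepsilon r\rceil,\qquad p=1/\nu,\qquad n=r-3\nu\ge(1-4\varepsilon)r.$$

**Phase 1: independent rivals.** Add $\nu-1$ independent rivals at no cost. Now $\Pr(j\in J)=p$ for every $j$.

**Phase 2: making the win set tame.** While $J$ is not $(\varepsilon^{-2},Kp^2)$-tame, apply Lemma 2 to a violating self-coupling. Each step reduces $\mathbb E|J|$ by more than $(\text{its cost}+Kp^2)/(2\varepsilon^2)$. Initially $\mathbb E|J|=Kp$. Hence there are at most $\nu$ steps, of total cost at most $2\varepsilon^2Kp\le2\varepsilon K/r$. Call the resulting tame win set $J^*$.

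**Phase 3: the Poisson calculation.** Put $\sigma=\varepsilon^2/r$ and $T=\lceil\varepsilon^{-3}\rceil$. Let $F_j(t)=\Pr(j\in J^*,\,x_j\le t)$, and define the *level* $\ell_j(x)=\lfloor F_j(x_j)/\sigma\rfloor$.

For $j\in J^*$, the level is almost surely below $T$. Since $F_j$ is continuous, $\Pr(j\in J^*,\ell_j(x)=\ell)\le\sigma$. Whenever this probability is positive,
$$\Pr(j\in J^*,\ \ell_j(x)<\ell)=\ell\sigma.\tag{4}$$

We add $n$ rivals one at a time. When $u$ of them remain to be added, define
$$\varphi_u(\ell)=1-(1-e^{-1/\varepsilon})(1-\ell\sigma)^u,\qquad \Pi_u=\mathbb E\sum_{j\in J}\ln\frac1{\varphi_u(\ell_j(x))}.$$
To choose the next rival, consider two sets of pairs $(j,\ell)$ with $0\le\ell<T$:
$$X=\{(j,\ell_j(x)):j\in J\},\qquad Y=\{(j,\ell):j\in J^*,\ \ell_j(x)<\ell\}.$$
Both have marginals at most $p$. Both are $(T\varepsilon^{-2},KTp^2)$-tame. Indeed, a self-coupling of either one lifts to a self-coupling of $J^*$ by conditionally independent sampling. The lift has no more mutual information, and it has at least $1/T$ times the overlap.

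Apply Lemma 3 to the laws of $X$ and $Y$, with $\delta=\varepsilon^3/T$ and
$$\theta_{j,\ell}=1/\varphi_{u-1}(\ell)-1\le e^{1/\varepsilon}.$$
Given $X$, draw $Y'$ from the resulting coupling. Then draw the rival $y$ from the conditional law of $x$ given that $Y$ takes the value $Y'$. Thus $y\sim\mu$, and its cost is at most $I(X;Y')$.

If $(j,\ell)\in X\cap Y'$, then $y_j<x_j$, so $j$ leaves the win set. Write $J$ for the win set before this step, and $\ell_j=\ell_j(x)$. By Lemma 3 and (4),
$$\text{cost}+\Pi_{u-1}\le\mathbb E\sum_{j\in J}\Big(\ln\frac1{\varphi_{u-1}(\ell_j)}-\theta_{j,\ell_j}\ell_j\sigma\Big)+\varepsilon^3Kp^2\le\Pi_u+\frac{\varepsilon K}{r^2}.$$
The second inequality uses $\varphi_u(\ell)=\varphi_{u-1}(\ell)(1+\theta_{j,\ell}\,\ell\sigma)$.

By (2),
$$\Pi_n\le K\sigma\Big(\frac1\varepsilon-\sum_{\ell\ge1}\ln(1-e^{-n\sigma\ell})\Big)\le\frac{\varepsilon K}r+\frac{\pi^2K}{6n}.$$
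Also $\Pi_0=\mathbb E|J|/\varepsilon$. At the end of the phase, therefore,
$$\text{cost of Phase 3}+\frac{\mathbb E|J|}\varepsilon\le\frac{\pi^2K}{6n}+\frac{2\varepsilon K}r\le\frac{3K}r.$$

**Phase 4: the remaining wins.** For $i=1,\dots,\lceil\log_2K\rceil$, apply Lemma 4 with
$$n_i=\lceil\nu2^{-i}\rceil,\qquad w_i=\frac{\varepsilon^2n_i}{\nu2^i}\ge\varepsilon^24^{-i}.$$
Since $(n_i-1)p_j\le2^{-i}$, the first $i$ batches multiply each $p_j$ by at most $\sqrt e\,2^{-i}$. The total cost is at most
$$\sum_{i\ge1}\Big(\frac{3\varepsilon K}r\sqrt e\,2^{1-i}\ln\frac{4^i}{\varepsilon^2}+\frac{\varepsilon^2K}{\nu2^i}\Big)=O\Big(\varepsilon\ln\frac1\varepsilon\Big)\frac Kr.$$
Afterwards $\mathbb E|J|\le\sqrt e/\nu$, so $Q(J=\emptyset)\ge1-2/\nu$.

The four phases use at most $3\nu+n+\lceil\log_2K\rceil=a$ rivals. Their total cost is at most $(\pi^2/6+O(\varepsilon\ln(1/\varepsilon)))K/r$. Apply (3), taking $\varepsilon$ small and then $r$ large. ∎

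Since $b/a=(1-R)/R$, Theorems 1 and 2 and Eq. (1) give the following.

**Corollary 1.** *The following hold uniformly in $b\ge1$.*

1. *Fix $c>0$. For large $a$ and $2a\le K\le2^{(1-c)a}$, we have $\ln(1/P^*)=\Theta(K(1-R)/R)$, with constants depending only on $c$.*
2. *If $a\to\infty$, $K/a\to\infty$ and $\log K=o(a)$, then*
$$(1-o(1))\,\xi(R)\ \le\ \frac1K\ln\frac1{P^*}\ \le\ \Big(\frac{\pi^2}6+o(1)\Big)\frac{1-R}R.$$
*If also $R\to1$, then $P^*=R^{(\pi^2/6+o(1))K}$.*

## 6 An Improved Scheme for Very Long Keys

The $\log_2K$ rivals spent in Phase 4 reflect a real obstruction. In [16], each hash has one direction bit. We now give each hash a direction bit at every level of a binary tree. The resulting orders are those of Hajnal and Spencer [17], applied to random labels.

Give each element an independent uniform label in $\{0,1\}^W$, and fix masks $q_1,\dots,q_K\in\{0,1\}^W$. Hash $j$ returns the element whose label, XORed with $q_j$, is lexicographically first. Ties are broken by an independent random order. Each of the $K$ orders is uniformly random, so the scheme is unbiased.

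**Theorem 3.** *If $W=\lfloor\frac12e^{K/(a2^a)}\rfloor\ge1$, then $P^*(K,a,b)\le(a2^{-W})^b$.*

*Proof.* There are at most $(2W)^a\le e^{K/2^a}$ ways to prescribe between one and $a$ bits of a mask. Random masks all miss a given prescription with probability at most $(1-2^{-a})^K<e^{-K/2^a}$. So some choice of masks meets every prescription.

Suppose a target's label differs from every rival's label. For each rival, take the first position where they differ. Some mask agrees with the target at all these positions, and the target wins in that order. Hence the keys collide only if every target shares its label with a rival. This has probability at most $(a2^{-W})^b$. ∎

For $K\ge a^22^a$ and $a\to\infty$ we have $W/K\to\infty$, and so $\ln(1/P^*)/(Kb)\to\infty$.

## 7 Numerical Comparison

The table evaluates the limiting exponents per hash in Corollary 1(2). A larger exponent means rarer collisions.

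| $R$ | Independent hashes: $\ln(1/R)$ | Attained: $\xi(R)$ | Limit for all schemes |
|---|---|---|---|
| 0.9 | 0.105 | 0.178 | 0.183 |
| 0.8 | 0.223 | 0.388 | 0.411 |
| 0.5 | 0.693 | 1.386 | 1.645 |
| 0.1 | 2.303 | 9.847 | 14.804 |

These values are asymptotic. The threshold $r_0$ produced by our proof is far beyond practical set sizes.

## 8 Conclusion

For near duplicates with $a\ll K\le2^{o(a)}$, the best dependence among $K$ unbiased hashes makes keys collide as rarely as $(\pi^2/6+o(1))K$ independent hashes would. The order of the exponent persists until $K=2^{(1-o(1))a}$, and it changes by $K=a^22^a$. We have not determined the exact constant for fixed $R<1$, or when $\log K$ is proportional to $a$.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

We first recall why the result of [2] holds. Let $h$ be unbiased. All statements below hold almost surely.

Distinct singletons never collide. So the events $h(S)=h(\{z\})$, for $z\in S$, are disjoint, and each has probability $1/|S|$. Exactly one occurs; call its element $c(S)$. Two sets collide exactly when their values of $c$ agree.

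For $S'\subseteq S$, the event $c(S')=c(S)$ is contained in the event $c(S)\in S'$. Both have probability $|S'|/|S|$, so they coincide. Order $\Omega$ by $z_1=c(\Omega)$, $z_2=c(\Omega\setminus\{z_1\})$, and so on. Then $c(S)$ is the first element of $S$.

Now fix the $K$ orders of a scheme, with rank functions $\pi_j$. Let $\mu$ be the law of $((\pi_j(z)-t)/D)_j$, for independent uniform $z\in\Omega$ and $t\in(0,1)$. Its marginals are uniform. Among $a+b$ samples, the elements $z$ are distinct except with probability at most $(a+b)^2/D$. Averaging over the orders, a random pair with parameters $a,b$ collides with probability at least $\inf_\mu P_\mu(a,b)-(a+b)^2/D$.

Conversely, independent $\mu$-vectors for the elements define an unbiased scheme with collision probability $P_\mu(a,b)$.

Finally, let $q$ be the probability, given the rivals, that one target has no win. Then $P_\mu(a,b)=\mathbb E q^b\ge(\mathbb Eq)^b$. ∎

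### A.2 Proof of Theorem 1

In each round, process the elements in order of position. The first element to reach an empty bin owns it. Put $\beta=b/a$, and define
$$g_c=\min\Big(1,\frac{c+a}K\Big),\qquad z_c=1+\frac{g_c^{-\beta}-1}{1-c/K}\quad(c<K).$$
When $c$ bins are owned, let $Z=\prod_{i<c}z_i$ if all owners are rivals, and $Z=0$ otherwise.

Consider a round that starts with $c_0$ owned bins, and condition on its processing order. While $Z\ne0$, we have $c\le c_0+a$. A target multiplies $Z$ in expectation by $c/K\le g_{c_0}$. A rival multiplies it in expectation by $g_c^{-\beta}\le g_{c_0}^{-\beta}$. Since $b=a\beta$, a round does not increase $\mathbb EZ$. Hence
$$\ln(1/P)\ge\sum_{c<K}\ln z_c.$$
Using $z_c\ge g_c^{-\beta}$, the sum is at least $\beta\int_a^K\ln(K/t)\,dt=b(\kappa-1-\ln\kappa)$.

For the second bound, put
$$\phi(g)=\ln\Big(1+\frac{g^{-\beta}-1}{1-g}\Big)=\beta\ln\frac1g+\ln\frac{1-g^{1/R}}{1-g},\qquad w(g)=\frac{1-g}{1-g+1/\kappa}.$$
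Both functions are nonnegative and decreasing on $(0,1)$. Concavity of the logarithm gives $\ln z_c\ge w(g_c)\phi(g_c)$ when $g_c<1$. The sum is thus at least $K\int_{1/\kappa}^1w\phi$.

Expanding the logarithms gives $\int_0^1\phi=\xi(R)$. Also $\phi(g)\le\beta\ln(e/g)$, so
$$K\int_0^{1/\kappa}\phi\le b(2+\ln\kappa),\qquad K\int_0^1(1-w)\phi\le2b\ln(1+\kappa).$$
The last estimate is Chebyshev's integral inequality for an increasing and a decreasing function. ∎

### A.3 Proof of Lemma 2

Draw $J'$ given $J$ from the coupling. Then draw $y$ from the conditional law of a target whose win set is $J'$. The rival has law $\mu$ and costs at most $I(J;J')$. The pairs $(x,J)$ and $(y,J')$ are exchangeable, and ties have probability zero. Therefore $\Pr(j\in J\cap J',\,y_j<x_j)=\frac12\Pr(j\in J\cap J')$. ∎

### A.4 Proof of Lemma 3

We reveal elements of $X$ and $Y$ gradually, and arrange that some revealed elements are common to both. This is a stochastic localization in the sense of [3, 5]. Step 5 adapts the pinning argument of [11, 12].

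Below, $C$ denotes constants depending only on $M$ and $\Theta$. Norms are Euclidean or Frobenius, $X_i$ is the indicator of $i\in X$, and $0/0=0$.

Fix $\zeta\in(0,1/2)$. Put $H=\lceil\zeta^{-2}\rceil$ and $\Lambda_1=1/\zeta$. For $h=1,\dots,H$ in turn, choose $\gamma_h$, $\omega_h\ge1$, $L_h$ and $\Lambda_{h+1}$ with
$$\gamma_h=\frac\zeta{\Theta^2\Lambda_h},\qquad\frac{1+\ln\omega_h}{\omega_h}\le\zeta\gamma_h,\qquad L_h=\frac{H\omega_h^2}\zeta,\qquad\Lambda_{h+1}=\frac{L_h}\zeta.$$
The $\Lambda_h$ increase. Let $\eta=\zeta/\sqrt{\Lambda_H}$ and $p_0=\zeta^{1/\eta}$. It suffices to prove the lemma with $C\zeta$ in place of $\delta$.

**Step 1: the coupling.** To *observe $X$ at rates $\rho$* is to let each $j\in X$ emit clicks at rate $\rho_j$. Let $\mathcal X_t$ be the posterior law, with mean vector $f$ and covariance matrix $A$. Then
$$\frac{\mathcal X_t(X)}{\mathcal X_0(X)}=\prod_{\text{clicks}}\frac{X_j}{f_j}\cdot\exp\Big(-\int_0^t\sum_j\rho_j(X_j-f_j)\Big),\tag{5}$$
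with each factor evaluated just before its click.

For bounded predictable rates, (5) defines a martingale of probability laws whenever clicks at $j$ have intensity $\rho_jf_j$. A click at $j$ changes $f_i$ by $A_{ij}/f_j$. Define $\mathcal Y_t$, $g$ and $B$ in the same way for $Y$.

We need three further quantities.

- The *scale* $s_i(t)$ is the maximum of $p$ and the suprema of $f_i$ and $g_i$ up to time $t$.
- Imagine drawing $Y\sim\mathcal Y_t$ and observing it at the frozen rates $s(t)$ for time $\omega_h$. Let $d_i^h(t)$ be the mean square of the resulting posterior probability of $i\in Y$.
- Index $i$ *retires* when first $s_i=1$ or $d_i^h\ge L_hs_i^2$ for some $h$. Its *weight* $v_i$ is $\theta_i(p/s_i)^\eta$ until then, and zero afterwards.

On the time interval $[0,1]$, generate three kinds of clicks at each index $j$:

| Kind | Intensity | Updates |
|---|---|---|
| common | $v_jf_jg_j$ | both laws |
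| private to $X$ | $s_jf_j$ | $\mathcal X_t$ |
| private to $Y$ | $s_jg_j$ | $\mathcal Y_t$ |

So $X$ is observed at rates $s_j+v_jg_j$, and $Y$ at rates $s_j+v_jf_j$. Both are at most $(1+\Theta)s_j$. Between clicks and retirements, the state follows a Lipschitz evolution equation, so the process is well defined. A click at $j$ retires $j$, so each index has at most one common click.

Finally, draw $X\sim\mathcal X_1$ and $Y\sim\mathcal Y_1$ independently given the history. By the martingale property, this is a coupling of the original laws. Put $\Psi=\sum_iv_if_ig_i$.

**Step 2: its mutual information.** Let $Z,Z'$ be drawn independently from two posteriors, whose likelihood ratios (5) are $\mathcal L,\mathcal L'$. Multiply each click intensity $\lambda$ by a predictable factor $w\ge0$, which may depend on the values of $Z,Z'$. For fixed values, the exponential
$$\prod_{\text{clicks}}w\cdot\exp\Big(-\int\sum(w-1)\lambda\Big)$$
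is a nonnegative local martingale, so it has mean at most one. Jensen's inequality gives
$$I(Z;Z')\le\mathbb E\Big[\ln\mathcal L+\ln\mathcal L'-\sum_{\text{clicks}}\ln w+\int\sum(w-1)\lambda\Big].\tag{6}$$
In this expectation, the integrals coming from (5) have mean zero.

Apply (6) to $(X,Y)$. For private clicks take $w=X_j/f_j$ or $Y_j/g_j$, so that they contribute zero. For common clicks take
$$w\lambda=\frac{X_jY_j\theta_j}{1+\theta_j(1-t)}\qquad\text{while }\lambda>0.$$
The term $-\int\sum\lambda$ is then $-\int\Psi$.

An index $j\in X\cap Y$ with no common click contributes at most $\ln(1+\theta_j)$. One with a common click at time $t$ contributes at most
$$\ln\frac{1+\theta_j}{1+\theta_j(1-t)}+\ln\frac{v_j(1+\theta_j(1-t))}{\theta_j}\le\ln(1+\theta_j).$$
Consequently,
$$\mathbb E\sum_{i\in X\cap Y}\ln(1+\theta_i)-I(X;Y)\ge\int_0^1\mathbb E\Psi(t)\,dt.\tag{7}$$
Initially, before any retirement, $\Psi=\sum_i\theta_i\Pr(i\in X)\Pr(i\in Y)$. It remains to show that $\mathbb E\Psi$ never falls more than $C\zeta m$ below this value.

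**Step 3: consequences of tameness.** Draw $X,X'$ independently from $\mathcal X_t$. This is a self-coupling with $\mathbb E|X\cap X'|=\mathbb E\|f(t)\|^2$.

In (6), take $w=X_jX_j'/(4M\rho_jf_j)$ for clicks that update $\mathcal X$, and $w=1$ for other clicks. Then
$$I(X;X')\le\mathbb E\int_0^t\sum_j\rho_jf_j\ln\frac{4M\rho_j}{f_j}+\frac t{4M}\mathbb E\|f(t)\|^2.$$
Using $\ln z\le z$ and tameness, for $t\le2$ we get
$$\mathbb E\|f(t)\|^2\le8M^2\,\mathbb E\int_0^t\|\rho\|^2+2Mm.\tag{8}$$
The same holds for $g$ with its own rates. Doob's $L^2$ inequality gives $\mathbb E\|s(t)\|^2\le Cm+C\int_0^t\mathbb E\|s\|^2$. By Gronwall's inequality,
$$\mathbb E\|s(1)\|^2\le Cm.\tag{9}$$

Private clicks contribute to the quadratic variation of $(f,g)$ at rate
$$\mathcal E=\sum_{i,j}\Big(\frac{s_j}{f_j}A_{ij}^2+\frac{s_j}{g_j}B_{ij}^2\Big)\ \ge\ \|A\|^2+\|B\|^2.$$
Hence
$$\mathbb E\int_0^1\mathcal E\le Cm.\tag{10}$$

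Next, extend the process to $[1,2]$ by observing $Y$ at rates $\omega_hs(1)$. By (8) and (9), $\sum_i\mathbb Ed_i^h(1)\le C\omega_h^2m$.

The imagined observations in the definition of $d_i^h(t)$ can be nested. Give each $j\in Y$ an independent unit Poisson process, and reveal it up to $\omega_hs_j(t)$. Since $s$ is nondecreasing, conditional Jensen gives, for any stopping times $\tau_i\le1$,
$$\sum_i\mathbb E\,d_i^h(\tau_i)\le C\omega_h^2m.\tag{11}$$

**Step 4: the drift of $\Psi$.** At a click, first update the means, scales and weights, and then carry out retirements.

A retirement with $s_i=1$ reduces $\Psi$ by at most $\Theta p^\eta s_i^2\le\Theta\zeta s_i^2$. Any other retirement reduces it by at most $\Theta s_i^2\le\Theta d_i^h/L_h$, for some $h$. By (9) and (11), the total expected loss is at most $C\zeta m$.

Now apply the product rule to $v_if_ig_i$. The terms $v_i(f_i\,dg_i+g_i\,df_i)$ have mean zero. Drop the subscript $i$, and use primes for values after a jump. The remaining jump term is
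$$v\,\Delta f\Delta g-(v-v')f'g'=v'\Delta f\Delta g-(v-v')(fg'+f'g-fg).$$
Since $0\le v-v'\le\Theta\eta\ln(s'/s)$, the last product is at most
$$2\Theta\eta\,ss'\ln(s'/s)\le2\Theta\eta(s'^2-s^2).$$
Continuous changes of $v$ lose at most $\Theta\eta\,d(s^2)$. By (9), these losses also total at most $C\zeta m$.

Only common clicks have $\Delta f\Delta g\ne0$. The remaining drift is therefore
$$\sum_{i,j}v_jv'_{ij}A_{ij}B_{ij},\tag{12}$$
where $v'_{ij}$ is the updated weight of $i$ after a common click at $j$.

Put $z_{ij}=\max(|A_{ij}|,|B_{ij}|)/(s_is_j)$. By (10), we can fix an $h\le H$ for which
$$\mathbb E\int_0^1\sum_{\Lambda_h<z_{ij}\le\Lambda_{h+1}}A_{ij}^2\le C\zeta^2m.\tag{13}$$
We split (12) at $\Lambda_h$.

- Suppose $z_{ij}>\Lambda_h$. Both covariances are at least $-s_is_j$, so $A_{ij}B_{ij}\ge-(A_{ij}^2+B_{ij}^2)/\Lambda_h$. These terms contribute at least $-C\zeta\mathcal E$.
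- Suppose $z_{ij}\le\Lambda_h$. Then $s_i'/s_i\le1+\Lambda_hs_j^2/(f_jg_j)$. Since $\ln(1+z)\le\sqrt z$, we get $v_i-v'_{ij}\le\Theta\zeta s_j/\sqrt{f_jg_j}$. Replacing $v'_{ij}$ by $v_i$ changes these terms by at most $C\zeta\mathcal E$.

Thus (12) is at least $\langle G,B\rangle-C\zeta\mathcal E$, where
$$G_{ij}=v_iv_jA_{ij}\mathbf 1\{z_{ij}\le\Lambda_h\}.$$
Note that $|G_{ij}|\le\Theta^2\Lambda_hs_is_j$ and $\|G\|\le\Theta^2\|A\|$.

**Step 5: $\langle G,B\rangle$ is almost nonnegative.** Fix the current state. Imagine observing $Y$ at the frozen rates $s$ for time $\omega$. Let $\tilde g$ and $\tilde B$ be the resulting posterior mean and covariance, and let $\tilde{\mathbb E}$ denote expectation over this observation.

Let $U$ and $V$ be the averages of $\operatorname{Cov}(\tilde g)$ and $\tilde{\mathbb E}\tilde B$ over $\omega\in[0,\omega_h]$. They are positive semidefinite and $B=U+V$, so $\|U\|\le\|B\|$.

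*The term $\langle G,U\rangle$.* For unretired indices, $U_{ii}\le d_i^h\le L_hs_i^2$, and hence $|U_{ij}|\le L_hs_is_j$. The Schur product theorem gives $\sum_{i,j}v_iv_jA_{ij}U_{ij}\ge0$. Removing the entries with $z_{ij}>\Lambda_h$ leaves
$$\langle G,U\rangle\ge-\Theta^2\|B\|\Big(\sum_{\Lambda_h<z_{ij}\le\Lambda_{h+1}}A_{ij}^2\Big)^{1/2}-\Theta^2\frac{L_h}{\Lambda_{h+1}}\mathcal E.$$
By Cauchy–Schwarz, (10) and (13), the expected time integral of this loss is at most $C\zeta m$.

*The term $\langle G,V\rangle$.* Define
$$\Phi(\omega)=\tilde{\mathbb E}\sum_is_i\tilde g_i\ln\frac{\tilde g_i}{s_i},\qquad\chi(u)=(1+u)\ln(1+u)-u,\qquad u_{ij}=\frac{\tilde B_{ij}}{\tilde g_i\tilde g_j}.$$
A click at $j$ has intensity $s_j\tilde g_j$ and multiplies the martingale $\tilde g_i$ by $1+u_{ij}$. So
$$\Phi'(\omega)=\tilde{\mathbb E}\sum_{i,j}s_is_j\tilde g_i\tilde g_j\,\chi(u_{ij}).$$
The convex conjugate of $\chi$ is $e^y-1-y$. Hence $|yu|\le\chi(u)+y^2$ for $|y|\le1$.

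Apply this with $u=u_{ij}$ and $y=\gamma_hG_{ij}/(s_is_j)$. Multiply by $s_is_j\tilde g_i\tilde g_j/\gamma_h$, sum over $i,j$, and average. The average of $\tilde g_i\tilde g_j$ is $g_ig_j+U_{ij}$, so
$$|\langle G,V\rangle|\le\frac{\Phi(\omega_h)-\Phi(0)}{\gamma_h\omega_h}+\gamma_h\big(\|G\|^2+\Theta^2\Lambda_h\|G\|\,\|U\|\big).$$
The second term is at most $C\zeta\mathcal E$. For the first, $\ln z\le z/\omega_h^2+2\ln\omega_h$ and $\Phi(0)\ge-\|s\|^2$ give
$$\Phi(\omega_h)-\Phi(0)\le\omega_h^{-2}\sum_id_i^h+(1+2\ln\omega_h)\|s\|^2.$$
By (9), (11) and the choice of $\omega_h$, the first term has expectation at most $C\zeta m$ at every time.

The expected losses in $\Psi$ thus total at most $C\zeta m$, and (7) completes the proof. ∎

### A.5 Proof of Lemma 4

Form a group consisting of $(x,J)$ and $n-1$ independent copies. Let $Z$ be the union of their win sets. Draw a second group from the conditional law of the first given $Z$, independently of everything else. Its $n$ points are the new rivals, and they have law $\mu^{\otimes n}$.

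The members of the first group are independent and play symmetric roles. So the cost is at most $I(J;Z)\le H(Z)/n$. Put $z_j=\Pr(j\in Z)\le np_j$. Then
$$H(Z)\le\sum_jz_j\ln\frac e{z_j}\le\sum_j\Big(z_j\ln\frac1w+w\Big),$$
which gives the cost bound.

Fix $j$. Let $N,N'$ count the members of the two groups whose win sets contain $j$. Let $V,V'$ count those among them that precede the entire other group in coordinate $j$. At most one of $V,V'$ is positive, and $N,N'\ge1$ when $j\in Z$. Therefore
$$V+V'\le N+N'-\mathbf 1\{j\in Z\}.$$
Let $p_j'$ be the new value of $\Pr(j\in J)$. By symmetry $\mathbb EV=\mathbb EV'=np_j'$, so $2np_j'\le2np_j-z_j$. Substituting $z_j\ge np_j-\binom n2p_j^2$ finishes the proof. ∎
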